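# Completing the principal flow: gradient descent and momentum in continuous time, to all orders and at every learning rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous time models of gradient descent reach high order when the learning rate $h$ is small relative to the inverse curvature. The principal flow of Rosca, Wu, Qin and Dherin goes past this limit by moving to complex space. However, it omits every term containing a third or higher derivative of the loss, and it is singular when a Hessian eigenvalue equals $1/h$. We construct the *completed principal flow*, a smooth autonomous flow on the same space whose expansion in $h$ is the entire backward error analysis series. Along any trajectory of gradient descent or heavy-ball momentum with steps of size $\varepsilon$, its one-step error is $O(\varepsilon^n)$ for every $n$, apart from an unavoidable, geometrically decaying transient. This holds at every learning rate, with no spectral gap or non-resonance condition, and with constants independent of the number of parameters. The new terms involve complex conjugates. We prove that this is necessary: at the edge of stability, even a two-parameter network admits no holomorphic model that is correct to second order.

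## 1 Introduction

We look for a differential equation that follows the iterates of gradient descent to arbitrarily high order at the learning rates used in deep learning. There the product of $h$ and the top Hessian eigenvalue is not small. It typically rises through $1$ and settles near $2$, the edge of stability (Cohen et al., 2021). The expansion in powers of $h$ given by backward error analysis (BEA) then fails, however many terms are kept.

Rosca et al. (2023, Theorems 3.1 and 3.2) identified the terms of this expansion that contain only the gradient and the Hessian. They summed these into a flow in complex space, the principal flow (PF), which is exact for quadratic losses. They left open how to include the remaining *non-principal* terms and how to bound the error for other losses. Cattaneo and Shigida (2025) extended the PF to momentum, again without its non-principal terms.

We answer both questions, for both methods, when the steps are short compared with the distance over which the Hessian changes. The paper is organized as follows.

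- Section 2 recalls the PF and its limitations.
- Section 3 introduces **the completed principal flow**. Our main result, Theorem 3.3, shows that it contains all non-principal terms and is accurate to all orders, wherever the Hessian eigenvalues lie.
- Section 4 bounds its error over many iterations without restarting it.
- Section 5 shows that **no holomorphic flow can do the same**, and relates the first new term to sharpness reduction.

**Notation.** The loss is $E:\mathbb R^D\to\mathbb R$. We write $g=h\nabla E$ and $H=h\nabla^2E$. The eigenvalues of $H$ are $s_j=h\lambda_j$, with real orthonormal eigenvectors $u_j$. Points of $\mathbb C^D$ are $z=x+\mathrm iy$. Norms are Euclidean norms and the associated operator norms. The term of degree $k$ in a Taylor expansion is written $[\,\cdot\,]_k$. Smoothness on $\mathbb C^D$ means smoothness in $(x,y)$.

## 2 Continuous time models at large learning rates

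We study the iteration
$$\theta_{t+1}=\theta_t+\beta(\theta_t-\theta_{t-1})-h\nabla E(\theta_t),\qquad 0\le\beta<1, \tag{1}$$
with arbitrary real $\theta_{-1},\theta_0$. Gradient descent is the case $\beta=0$. We assume that $E$ is smooth and that
$$h\|\nabla^pE(\theta)\|\le K_p\qquad\text{for all }\theta\text{ and all }p\ge2. \tag{2}$$
The numbers $K_p$ need not be small. Any smooth loss satisfies (2) after multiplication by a cutoff equal to $1$ on a ball containing the iterates.

Our small parameter is the length of the steps. With $d_j=\theta_{j+1}-\theta_j$, the condition is
$$\|g(\theta_j)\|\le\varepsilon,\qquad \|d_j\|\le\varepsilon\qquad(0\le j\le t). \tag{3}$$
Time $0$ can be any iteration of training. The classical limit $h\to0$ is the special case $\varepsilon=O(h)$.

For a quadratic loss, an eigendirection with $h\lambda=s$ evolves according to the roots of
$$\mu^2-(1+\beta-s)\mu+\beta=0.$$
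If the roots are real, let $\mu(s)$ be the one of larger modulus. Otherwise let it be the one with positive imaginary part. Take $\operatorname{Im}\log\mu\in[0,\pi]$. The PF is
$$\dot z=\sum_j\frac{\log\mu(h\lambda_j)}{h\lambda_j}\,(u_j^T\nabla E)\,u_j, \tag{4}$$
continued analytically to complex $z$ when $E$ is analytic. For gradient descent, $\mu(s)=1-s$.

### 2.1 Limitations of the principal flow

The coefficient in (4) is not smooth at $s_\pm=(1\pm\sqrt\beta)^2$. For gradient descent it is infinite at $s=1$, where the Jacobian of the update is singular. A run that sharpens gradually from small curvature to the edge of stability must pass these values.

The PF also differs from the BEA series as soon as third derivatives appear. One might hope to repair it by summing the missing terms into further holomorphic ones. Theorem 5.1 shows that this is impossible.

### 2.2 Backward error analysis

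The *BEA series* of (1) is the formal vector field $\sum_{p\ge0}h^pf_p$ whose time-$h$ map $\Phi$ satisfies
$$\Phi\circ\Phi-\Phi=\beta(\Phi-\mathrm{id})-h\nabla E\circ\Phi \tag{5}$$
as a power series in $h$ (Hairer, 1999; Hairer et al., 2006). The coefficient of $h^{p+1}$ in (5) determines $(1-\beta)f_p$ from $E$ and $f_0,\dots,f_{p-1}$, so the series is unique. For $\beta=0$, Rosca et al. show that $f_p$ equals $-(\nabla^2E)^p\nabla E/(p+1)$ plus non-principal terms.

## 3 The completed principal flow

Fix any $\kappa\in(\sqrt\beta,1)$. Since $|\mu(s_\pm)|=\sqrt\beta$, we can choose a compact neighborhood $W$ of $\{s_-,s_+\}$ on which $|\mu|<\kappa$. It lies in $(0,\infty)$ and may be as small as we like. Let $\varphi:\mathbb R\to[0,1]$ be smooth, supported in $W$, and equal to $1$ near $s_\pm$. Put
$$\ell=(1-\varphi)\log\mu+\varphi\log\kappa,\qquad \alpha(s)=\frac{\ell(s)}s,\qquad b_\tau(s)=\frac{e^{\tau\ell(s)}-1}{s},\qquad b=b_1.$$
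These functions are smooth on $\mathbb R$, and $0\le\operatorname{Im}\ell\le\pi$.

From now on, *constants* depend only on $(K_p)$, $\beta$, $\kappa$, the chosen cutoffs and the orders of expansion or differentiation. In particular, they do not depend on $D$. A smooth function of $\theta$ and of further vector variables is *tame* if it and each of its derivatives are bounded by constants, uniformly in $\theta$, when the further variables range over a ball of fixed radius. For example, $H(\theta)$ and $g(\theta+\eta)-g(\theta)$ are tame.

**Our approach.** We first write the step $d_t$ as a series in the gradient, with a leading term that a smooth flow can produce. We then realize this series by a vector field, one degree at a time. Finally we sum the vector fields. The proofs are in Appendix A.

**Theorem 3.1.** *There are tame $\mathbb C^D$-valued polynomials $S_k(\theta;v)$, homogeneous of degree $k$ in $v$, with $S_1=b(H)v$ and the following property. For each $n\ge1$ there are constants $C_n,\varepsilon_n>0$ such that (3) with $\varepsilon\le\varepsilon_n$ implies*
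$$\Big\|d_t-\sum_{k=1}^nS_k(\theta_t;g(\theta_t))\Big\|\le C_n(\varepsilon^{n+1}+\kappa^t\varepsilon).$$

We seek an equation of the form $h\dot z=F(x;g(x),y)$. To expand in the gradient at fixed curvature, we give $g$ a free value $v\in\mathbb R^D$ at the starting point $\theta$. This amounts to adding a linear function to the loss. The displacement over one step is then $\Delta_F(\theta;v)=\zeta(1)$, where
$$\zeta'=F\big(\theta+\operatorname{Re}\zeta;\ v+g(\theta+\operatorname{Re}\zeta)-g(\theta),\ \operatorname{Im}\zeta\big),\qquad\zeta(0)=0. \tag{6}$$
The true displacement is $\Delta_F(\theta;g(\theta))$.

Expand $\alpha(H(x+\eta))\,(v+g(x+\eta)-g(x))$ in $(v,\eta)$. Let $P_k(x;v,y)$ be the term of degree $k$, evaluated at $\eta=\mathrm iy$. When the spectrum avoids $W$, these are the Taylor terms of the PF around real space. The first is
$$P_1=\alpha(H(x))\,w,\qquad w=v+\mathrm iH(x)y.$$

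**Theorem 3.2.** *There are tame polynomials $Q_k(x;w)$, $k\ge2$, homogeneous of degree $k$ in $(w,\bar w)$, such that for every $n$*
$$F_n=P_1+\sum_{k=2}^n(P_k+Q_k)\qquad\text{satisfies}\qquad[\Delta_{F_n}]_k=S_k\quad(1\le k\le n).$$

**Definition 3.1.** The **completed principal flow** is $h\dot z=F(x;g(x),y)$, where
$$F(x;v,y)=P_1+\sum_{k\ge2}\chi\Big(\frac{\|v\|^2+\|y\|^2}{\delta_k^2}\Big)(P_k+Q_k). \tag{7}$$
Here $\chi$ is a smooth real function, equal to $1$ near $0$ and supported in $[-1,1]$. The constants $\delta_k$ are chosen in Appendix A.4.

**Theorem 3.3 (main theorem).** *Under (2), the completed principal flow is smooth and defined for all time on $\mathbb C^D$. Its vector field at $x+\mathrm iy$ uses only the derivatives of $E$ at $x$, and it vanishes at the real critical points of $E$. Let $\Phi$ be its time-$h$ map.*

*(a) Every trajectory of (1) that satisfies (3) obeys, for every $n\ge1$,*
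$$\|\Phi(\theta_t)-\theta_{t+1}\|\le C_n(\varepsilon^{n+1}+\kappa^t\varepsilon).$$

*(b) If $\beta=0$ and $H(\theta)$ has no eigenvalue in $W$, there is no transient:*
$$\|\Phi(\theta)-(\theta-h\nabla E(\theta))\|\le C_n\|h\nabla E(\theta)\|^{n+1}.$$

*(c) If $E$ is quadratic and $H$ has no eigenvalue in $W$, the flow is the PF.*

*(d) The vector field is real at real points where the spectrum of $H$ lies to the left of $W$. For a fixed loss, with the same $K_p$ for all $h\le1$, its asymptotic expansion on $\mathbb R^D$ as $h\to0$ is the entire BEA series, including all non-principal terms.*

Part (d) extends the main theorem of Rosca et al. from the principal terms to all terms. Parts (a) and (b) remain valid where that series diverges, including at the edge of stability, beyond it, and near saddles.

**Remark 3.1 (the transient is necessary).** Take $D=1$ and $E=(1+\beta)\theta^2/(2h)$, so that $\theta_{t+1}=-\beta\theta_{t-1}$.

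If $\beta>0$, the trajectories with $\theta_0=0$ and $\theta_1=\pm\varepsilon/2$ satisfy (3). They coincide at every even $t$ and are $\beta^{t/2}\varepsilon$ apart one step later. Letting $\varepsilon\to0$ and then $t\to\infty$ shows that no flow satisfies (a) with $\kappa<\sqrt\beta$.

If $\beta=0$, the points $\pm\varepsilon$ are both sent to $0$. A vector field with Lipschitz constant $\Lambda/h$ leaves them at least $2\varepsilon e^{-\Lambda}$ apart after time $h$. An initial error of order $\varepsilon$ is therefore unavoidable.

**Remark 3.2 (scaling).** Suppose $h\|\nabla^pE\|\le K_pR^{2-p}$, so that the Hessian varies over distances of order $R$. Applying the theorem to $R^{-2}E(R\,\cdot)$ and scaling back gives the error $C_n\varepsilon((\varepsilon/R)^n+\kappa^t)$.

### 3.1 The corrections in the eigenbasis of the Hessian

Let $r$ be a $k$-linear map on $\mathbb C^D$ with values in $\mathbb C^D$, and let $m$ be a function on $\mathbb R^{k+1}$. Define $m\star r$ by
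$$u_{j_0}^T(m\star r)[u_{j_1},\dots,u_{j_k}]=m(s_{j_0},\dots,s_{j_k})\,u_{j_0}^Tr[u_{j_1},\dots,u_{j_k}].$$
Write $w^+=w$ and $w^-=\bar w$, and likewise for scalars. For $\sigma\in\{+,-\}^k$ and real $s_0,\dots,s_k$, set
$$c_\sigma=\int_0^1\exp\Big((1-\tau)\ell(s_0)+\tau\sum_{j=1}^k\ell(s_j)^{\sigma_j}\Big)d\tau,\qquad m_\sigma=\frac{\overline{c_\sigma}}{\sum_{\sigma'}|c_{\sigma'}|^2}. \tag{8}$$
The corrections are given recursively by
$$r_k=S_k-[\Delta_{F_{k-1}+P_k}]_k,\qquad Q_k=\sum_\sigma(m_\sigma\star r_k)[w^{\sigma_1},\dots,w^{\sigma_k}], \tag{9}$$
where $r_k$ is identified with its symmetric complex $k$-linear map.

The number $c_\sigma$ measures how much a monomial in the vector field contributes to one step. A holomorphic correction can use only $c_{+\cdots+}$, which has zeros. Conjugates remove this obstacle.

**Lemma 3.4.** *At every point of $\mathbb R^{k+1}$, some $c_\sigma$ is nonzero. Hence all $m_\sigma$ are smooth.*

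**Proof.** Put $\nu=-\ell(s_0)+\sum_j\ell(s_j)^{\sigma_j}$. Then $c_\sigma=e^{\ell(s_0)}\int_0^1e^{\tau\nu}d\tau$, which vanishes only if $\nu\in2\pi\mathrm i\mathbb Z\setminus\{0\}$.

Choose the signs in order, starting from $-\operatorname{Im}\ell(s_0)\in[-\pi,0]$. Add $\operatorname{Im}\ell(s_j)$ if the running total is nonpositive, and subtract it otherwise. Since $0\le\operatorname{Im}\ell\le\pi$, the total stays in $[-\pi,\pi]$. Thus $|\operatorname{Im}\nu|\le\pi$. $\square$

For $\beta=0$ and a spectrum avoiding $W$, the first residual is $r_2(v)=-(\gamma\star h\nabla^3E)[v,v]$, where
$$\gamma(s_0,s_1,s_2)=\int_0^1e^{(1-\tau)\ell(s_0)}b_\tau(s_1)\Big(\frac{\alpha(s_0)}2b_\tau(s_2)+\frac{\alpha(s_2)-\alpha(s_0)}{s_2-s_0}e^{\tau\ell(s_2)}\Big)d\tau. \tag{10}$$
The quotient is read as $\alpha'(s_0)$ when $s_2=s_0$. The value $\gamma(0,0,0)=1/12$ recovers $-\frac{h^2}{12}\nabla^3E[\nabla E,\nabla E]$, the non-principal term computed by Rosca et al.

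## 4 Predicting many iterations with the completed flow

Rosca et al. observed that the PF accumulates error over several iterations, and suggested its imaginary part as the cause. For the completed flow we can bound the real and imaginary errors together. Start it once, at $\theta_{t_0}$, and put
$$e_j=\|\Phi^{j-t_0}(\theta_{t_0})-\theta_j\|,\qquad\varrho_j=\max\big\{\kappa,\ |\mu(s)|:s\in\operatorname{spec}H(\theta_j)\big\}.$$

**Theorem 4.1.** *Assume (3) with $\varepsilon\le1$. If $0\le t_0\le j<t$ and $e_j\le\varepsilon$, then for every $n$*
$$e_{j+1}\le(\varrho_j+C\varepsilon)\,e_j+C_n(\varepsilon^{n+1}+\kappa^j\varepsilon),$$
*where $C$ does not depend on $n$.*

**Corollary 4.2.** *For every $A>0$ and $n\ge1$ there are $c,\varepsilon_*>0$, independent of $D$, with the following property. Assume (3) with $\varepsilon\le\varepsilon_*$, and suppose that*
$$\operatorname{spec}H(\theta_j)\subset[-A\varepsilon,\ 2(1+\beta)+A\varepsilon]\qquad(t_0\le j<t).$$
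*If $t_0\ge c\log(1/\varepsilon)$ and $0\le t-t_0\le A\varepsilon^{-1}\log(1/\varepsilon)$, then $e_t\le\varepsilon^n$. If $\beta=0$ and these spectra avoid $W$, one may take $t_0=0$.*

The corollary allows any number of eigenvalues to cross $s_\pm$ or to oscillate around the stability threshold. Its scaling is that of the self-stabilization cycle of Damian et al. (2023), in which $h\lambda$ exceeds $2$ by $O(\varepsilon)$ and a cycle takes on the order of $1/\varepsilon$ steps.

## 5 Complex conjugates and the edge of stability

Let $\beta=0$. Let $\theta^*$ be a critical point at which $\lambda=2/h$ is a simple Hessian eigenvalue, with unit eigenvector $u$. Let $\Pi$ be the orthogonal projection onto the kernel of the Hessian. Assume that $\lambda$ varies along some flat direction:
$$q:=\Pi\nabla\lambda=\Pi\nabla^3E[u,u]\ne0. \tag{11}$$

**Theorem 5.1.** *Under (11), no holomorphic vector field vanishing at $\theta^*$ has a time-$h$ map equal to*
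$$\theta-h\nabla E(\theta)+o(\|\theta-\theta^*\|^2)\qquad\text{as real }\theta\to\theta^*.$$
*No real $C^1$ vector field vanishing at $\theta^*$ achieves even the error $o(\|\theta-\theta^*\|)$.*

This covers the PF with any branch of the logarithm and any holomorphic non-principal terms. In contrast, Theorem 3.3(a) applies, and so does (b) if the remaining eigenvalues avoid $W$.

An example is the two-layer linear network $E=\frac12(\theta_1\theta_2-1)^2$, where the subscripts now denote coordinates. At the minimum $(c,1/c)$ the Hessian eigenvalues are $0$ and $c^2+c^{-2}$, and the kernel is tangent to the curve of minima. For every $h\in(0,1)$ there is a $c>1$ with $c^2+c^{-2}=2/h$, and (11) holds there.

**The term that a holomorphic flow misses.** Formula (10) gives $\gamma(0,2,2)=1/8$. At these arguments $c_{++}=c_{--}=0$ and $c_{+-}=c_{-+}=1$. If the spectrum avoids $W$ and $w$ is a complex multiple of $u$, it follows that
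$$h^{-1}\Pi Q_2(\theta^*;w)=-\tfrac18|u^Tw|^2\,\Pi\nabla\lambda.$$
An oscillation of amplitude $a$ has $|u^Tw|=2a$ to leading order. This term is therefore the flat component of the sharpness-reducing force $-\frac12a^2\nabla\lambda$ of Damian et al. (2023) and Cohen et al. (2025). During one step $u^Tw$ turns through the angle $\pi$. Its square averages to zero, but its squared modulus does not.

## 6 Future work

**Size of the constants.** We have not tracked the growth of $C_n$, and we do not prove exponentially small errors for analytic losses. We have also not tested whether practical training has steps short enough for the higher corrections to help.

**Longer horizons.** Corollary 4.2 covers the time scale of self-stabilization. It does not reach the slower drift that the central flow is designed to describe.

## 7 Related work

**Modified flows for optimization.** The closest work is Rosca et al. (2023), to whom the use of complex space and formula (4) for $\beta=0$ are due. The momentum version is due to Cattaneo and Shigida (2025). Barrett and Dherin (2021) studied the first BEA correction. Miyagawa (2022) and Cattaneo and Shigida obtained modified equations of arbitrary order, with error bounds for small $h$.

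**Embedding maps in flows.** Gelfreich and Vieiro (2024, 2026), refining a theorem of Neishtadt, prove exponentially small errors for analytic maps close to the identity. That rate is stronger than ours, but the gradient descent map is not close to the identity when $h\lambda$ is of order one or larger. Near resonant fixed points they pass to an iterate of the map, while Takens (1974) factors out a linear symmetry.

The zeros of $c_{+\cdots+}$ are the weak resonances of Zhang (2011) and Ribón (2011). Ribón shows that they obstruct embeddings with a prescribed linear part. Theorem 5.1 uses this mechanism, together with the symmetry of $\nabla^3E$, to exclude every linear part. The pairing of a rotating variable with its conjugate is familiar from Hopf normal forms.

**Removing fast variables.** Kovachki and Stuart (2021) reduce momentum to an invariant manifold for small $h$. Approximate invariant manifolds without a spectral gap appear in Debussche and Temam (1994). Our proof of Theorem 3.1 adapts the Lyapunov–Perron method. Lemma A.1 uses the standard Fourier representation of multiple operator integrals (Peller, 2006), and (7) is the usual construction in Borel's lemma.

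**Models of the edge of stability.** The central flow (Cohen et al., 2025; Berthier, 2026), rod flow (Regis and Chewi, 2026a,b) and edge flow (Marion, 2026) describe an averaged position and the extent of the oscillation. To our knowledge, none of them comes with error bounds of arbitrary order for the iterates.

## 8 Conclusion

The principal flow can be completed, on its original state space, to a flow that contains the whole BEA series. The completed flow follows gradient descent and momentum to all orders in the step length, for every Hessian spectrum and uniformly in the dimension. It requires complex conjugates and an initial transient, and we have shown that neither can be avoided in general.

## A Proofs

### A.1 Functions of the Hessian

We represent homogeneous polynomials by multilinear maps, taking the symmetric one for Taylor terms. Extending a real $k$-linear map to complex arguments increases its norm by at most a factor $2^k$. For a multilinear map $r(\theta)$, put
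$$\|r\|_p=\max_{j\le p}\sup_\theta\|D^jr(\theta)\|.$$
In operator norms, the product rule, the chain rule and Gronwall's inequality introduce no dependence on $D$. The next lemma gives the same conclusion for $\star$. Let $J=[-K_2-1,K_2+1]$.

**Lemma A.1.** *For smooth $m$ and $k$-linear $r$,*
$$\|m\star r\|_p\le C_{k,p}\,\|m\|_{C^{p+k+2}(J^{k+1})}\,\|r\|_p.$$
*In particular, $f(H)$ is tame for every fixed smooth function $f$.*

**Proof.** Multiply $m$ by a fixed cutoff that is supported in $J^{k+1}$ and equals $1$ on $[-K_2,K_2]^{k+1}$. This does not change $m\star r$. Write the product as $\int\hat m(\omega)e^{\mathrm i\omega\cdot s}d\omega$. Integration by parts gives
$$|\hat m(\omega)|\le C\|m\|_{C^{p+k+2}}(1+|\omega|)^{-p-k-2}.$$
Evaluation on eigenvectors shows that
$$m\star r=\int_{\mathbb R^{k+1}}\hat m(\omega)\,e^{\mathrm i\omega_0H}\,r[e^{\mathrm i\omega_1H}\cdot,\dots,e^{\mathrm i\omega_kH}\cdot]\,d\omega.$$
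For real $a$, the matrix $e^{\mathrm iaH}$ is unitary and
$$De^{\mathrm iaH}[\eta]=\mathrm i\int_0^ae^{\mathrm i(a-a')H}DH[\eta]\,e^{\mathrm ia'H}da'.$$
By induction, $\|D^je^{\mathrm iaH}\|\le C_j(1+|a|)^j$. We can therefore differentiate the Fourier integral $p$ times, which gives the bound. The last assertion is the case $k=1$, $r=I$, $m=f(s_0)$. $\square$

### A.2 The step as a series in the gradient: Theorem 3.1

Write $\xi=(v,d)$ and define
$$T(\theta;v,d)=(\theta+d;\ v',\ \beta d-v'),\qquad v'=v+g(\theta+d)-g(\theta).$$
The points $X_j=(\theta_j;g(\theta_j),d_j)$ satisfy $X_{j+1}=T(X_j)$. The map $T$ fixes every point with $\xi=0$. The linear part of its $\xi$-component is $B(H(\theta))\xi$, where
$$B(s)=\begin{pmatrix}1&s\\-1&\beta-s\end{pmatrix}.$$
The eigenvalues of $B(s)$ are $\mu(s)$ and the other root $\tilde\mu(s)$, which satisfies $|\tilde\mu|\le\sqrt\beta$.

Let $\psi(\theta;\xi)$ be homogeneous of degree $j$ in $\xi$. The expansion of $\psi\circ T$ in $\xi$ starts in degree $j$, with the term $\psi(\theta;B(H)\xi)$. The chain rule and Taylor's theorem give, for $\|\xi\|\le2$,
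$$\|[\psi\circ T]_k\|_p\le C\|\psi\|_{p+k},\qquad\Big\|\psi\circ T-\sum_{k\le n}[\psi\circ T]_k\Big\|\le C\|\psi\|_{n+1}\|\xi\|^{n+1}. \tag{12}$$

Put $\kappa_0=\max_W|\mu|\ge\sqrt\beta$, and fix $\kappa_0<\kappa_1<\kappa_2<\dots<\kappa$. We will construct polynomials $\psi_k^t(\theta;\xi)$, homogeneous of degree $k$, such that for all $t\ge0$
$$\psi_1^0=d-b(H)v,\qquad\psi_k^{t+1}=\sum_{j\le k}[\psi_j^t\circ T]_k,\qquad\|\psi_k^t\|_p\le C_{k,p}\kappa_k^t. \tag{13}$$

**Step 1: degree one.** Let $a(s)$ be the row vector $(-b(s),1)$, and set $\psi_1^t=a(H)B(H)^t\xi$. The first two conditions in (13) hold.

Outside $W$ we have $sb=\mu-1$. The identities $\mu+\tilde\mu=1+\beta-s$ and $(1-\mu)(1-\tilde\mu)=s$ then give $aB=\tilde\mu a$. Hence $aB^t=\tilde\mu^ta$ there. The function $\tilde\mu$ is smooth near the closure of $J\setminus W$, because $s_\pm$ are interior points of $W$. So each derivative of $aB^t$ is $O(\kappa_1^t)$ on $J\setminus W$.

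On $W$, the spectral radius of $B$ is at most $\kappa_0$. The same bound follows by differentiating
$$B^t=\frac1{2\pi\mathrm i}\oint_{|z|=\kappa_1}z^t(z-B)^{-1}dz.$$
Lemma A.1 now gives the third condition in (13).

**Step 2: higher degrees.** Suppose that all degrees below $k$ have been constructed. By (12), the polynomial $f^t=\sum_{j<k}[\psi_j^t\circ T]_k$ satisfies $\|f^t\|_p\le C_{k,p}\kappa_{k-1}^t$ for every $p$.

A $k$-linear map in $\xi$ is a list of $2^k$ multilinear maps on $\mathbb C^D$. Let matrix-valued functions act on such lists through $\star$. Substituting $B(H)\xi$ in every slot is then the action of the real matrix
$$\mathcal B=B(s_1)^T\otimes\dots\otimes B(s_k)^T.$$
We need a decaying solution of $\psi_k^{t+1}=\mathcal B\star\psi_k^t+f^t$, and we are free to choose $\psi_k^0$.

At each point of $J^k$, some radius in $(\kappa_{k-1},\kappa_k)$ differs from the moduli of all eigenvalues of $\mathcal B$. The same radius works nearby. Cover $J^k$ by finitely many such open sets, with radii $\rho_l$, and take a subordinate smooth partition of unity $\varphi_l$. For $m\in\mathbb Z$, set
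$$\Gamma_m=\sum_l\frac{\varphi_l}{2\pi\mathrm i}\oint_{|z|=\rho_l}z^{m-1}(z-\mathcal B)^{-1}dz.$$
These matrices are real, by conjugation symmetry. On $J^k$ they satisfy
$$\Gamma_{m+1}-\mathcal B\Gamma_m=\mathbf 1_{m=0}\,I,\qquad\|\Gamma_m\|_{C^N}\le C_N\sum_l\rho_l^m.$$
Define
$$\psi_k^t=\sum_{j\ge0}\Gamma_{t-j}\star f^j.$$
By Lemma A.1, this converges in every norm $\|\cdot\|_p$, with
$$\|\psi_k^t\|_p\le C\sum_l\rho_l^t\sum_{j\ge0}(\kappa_{k-1}/\rho_l)^j\le C'\kappa_k^t.$$
The identity for $\Gamma_m$ gives the required recurrence. This proves (13).

**Step 3: evaluation along a trajectory.** Fix $n$ and let $\Psi^t=\sum_{k\le n}\psi_k^t$. By (12) and (13), for $\|\xi\|\le2$,
$$\|\Psi^t\|\le C_n\kappa^t\|\xi\|,\qquad\|\Psi^t\circ T-\Psi^{t+1}\|\le C_n\kappa^t\|\xi\|^{n+1}.$$
We have the telescoping identity
$$\Psi^0(X_t)=\Psi^t(X_0)+\sum_{j=0}^{t-1}(\Psi^j\circ T-\Psi^{j+1})(X_{t-1-j}).$$
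Under (3) with $\varepsilon\le1$, it gives
$$\|\Psi^0(X_t)\|\le C_n(\kappa^t\varepsilon+\varepsilon^{n+1}). \tag{14}$$

**Step 4: solving for the step.** Allow complex $d$ in the polynomials $\psi_j^0$. Define $S_1=b(H)v$ and, expanding in $v$,
$$S_k=-\Big[\sum_{j=2}^k\psi_j^0(\theta;v,S_1+\dots+S_{k-1})\Big]_k.$$
These polynomials are tame and do not depend on $n$. The sum $S=S_1+\dots+S_n$ satisfies $\Psi^0(\theta;v,S)=O(\|v\|^{n+1})$.

For small $\varepsilon$ and $\|v\|\le\varepsilon$, the map $d\mapsto\Psi^0(\theta;v,d)-d$ is $\frac12$-Lipschitz on a complex ball of radius $C_n\varepsilon$ containing $S$ and $d_t$. At $\theta=\theta_t$ and $v=g(\theta_t)$ we obtain
$$\|d_t-S\|\le2\|\Psi^0(X_t)-\Psi^0(\theta;v,S)\|.$$
The theorem follows from (14). $\square$

### A.3 Realizing the series by a flow: Theorem 3.2

Write $L=\ell(H(\theta))$.

**Lemma A.2.** *Let $F$ be tame, with $F=P_1+O(\|(v,y)\|^2)$. Then $\Delta_F$ is defined and tame for $\|v\|$ below a constant, and $\Delta_F=b(H)v+O(\|v\|^2)$.*

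*If $G$ is tame and $G=O(\|(v,y)\|^k)$ with $k\ge2$, then $\Delta_{F+G}-\Delta_F=O(\|v\|^k)$. If moreover $G=Q(x;w)$ is a homogeneous polynomial of degree $k$ in $(w,\bar w)$, then*
$$[\Delta_{F+G}-\Delta_F]_k=\int_0^1e^{(1-\tau)L}Q(\theta;e^{\tau L}v)\,d\tau. \tag{15}$$

**Proof.** The right side of (6) is tame in $(\theta,v,\zeta)$. In it, $w=v+H(\theta)\zeta+O(\|\zeta\|^2)$, so the right side equals
$$\alpha(H(\theta))v+L\zeta+O(\|v\|^2+\|\zeta\|^2). \tag{16}$$
For small $v$, Gronwall's inequality gives existence on $[0,1]$ and $\zeta=O(\|v\|)$. Applied to the variational equations, it also bounds each derivative of $\zeta$ in $(\theta,v)$ by a constant. Solving the linear part of (16) gives
$$\zeta(\tau)=b_\tau(H)v+O(\|v\|^2),\qquad w(\tau)=e^{\tau L}v+O(\|v\|^2). \tag{17}$$

The same statements hold for $F+G$. The difference $\delta$ of the two solutions satisfies
$$\delta'=L\delta+O(\|v\|\|\delta\|)+G,\qquad\delta(0)=0,$$
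with $G$ evaluated along the perturbed solution. There $G=O(\|v\|^k)$, so $\delta=O(\|v\|^k)$.

If $G=Q$, then (17) gives $G=Q(\theta;e^{\tau L}v)+O(\|v\|^{k+1})$. Variation of constants yields (15). $\square$

**Proof of Theorem 3.2.** The case $n=1$ is part of Lemma A.2. Suppose the claim holds for $F_{k-1}$, and define $r_k$ and $Q_k$ by (9). They are tame by Lemmas 3.4, A.1 and A.2. Adding $P_k+Q_k$ does not change the displacement in degrees below $k$.

Because $v$ and $H$ are real, $\overline{e^{\tau L}v}=e^{\tau\bar\ell(H)}v$. Computing (15) in the eigenbasis therefore gives
$$[\Delta_{F_k}-\Delta_{F_{k-1}+P_k}]_k=\Big(\big({\textstyle\sum_\sigma}c_\sigma m_\sigma\big)\star r_k\Big)[v,\dots,v]=r_k[v,\dots,v].$$
By the definition of $r_k$, this says $[\Delta_{F_k}]_k=S_k$. $\square$

### A.4 The main theorem: Theorem 3.3

**Summation.** For $\delta_k\le1$ and $p<k$, the derivatives of order $p$ of the $k$th term of (7) are bounded everywhere by $C_{k,p}\delta_k^{k-p}$. Choose $\delta_k$ so that all these bounds are at most $2^{-k}$. The series then converges uniformly with all derivatives. Hence $F$ is tame, $\|F\|\le C(\|v\|+\|y\|)$ everywhere, and $F-F_n=O(\|(v,y)\|^{n+1})$ near zero.

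Since $g$ is Lipschitz, the vector field has at most linear growth, so the flow exists for all time. It fixes real critical points, and Gronwall's inequality gives
$$\|\Phi(\theta)-\theta\|\le C\|g(\theta)\|\qquad(\theta\in\mathbb R^D). \tag{18}$$
Every operation in Appendices A.2 and A.3 uses only Taylor coefficients at the base point. This proves the claim about dependence on $E$.

**Part (a).** By Theorem 3.2, Lemma A.2 and Taylor's theorem, for small $g(\theta)$,
$$\Phi(\theta)-\theta=\sum_{k\le n}S_k(\theta;g(\theta))+O(\|g(\theta)\|^{n+1}). \tag{19}$$
With Theorem 3.1, this proves (a) for $\varepsilon$ below a constant depending on $n$. For larger $\varepsilon$, (18) bounds the error by $(C+1)\varepsilon$, and we enlarge $C_n$.

**Part (b).** The set where the spectrum of $H$ avoids $W$ is open. If $\beta=0$, then $b=-1$ and $\tilde\mu=0$ outside $W$. On this open set, $\psi_1^0=d+v$ and $\psi_1^t=0$ for $t\ge1$. Moreover, $(d+v)\circ T=0$.

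By induction, all the forcing terms $f^t$ and all $\psi_k^t$ with $k\ge2$ vanish there. Thus $S_1=-v$ and $S_k=0$ for $k\ge2$. Use (19) when $g(\theta)$ is small and (18) otherwise.

**Part (c).** For quadratic $E$, the matrix $H$ is constant and the $\xi$-component of $T$ is linear. Hence $f^t=0$ and $S_k=0$ for $k\ge2$. Also $P_k=0$ for $k\ge2$, and $\Delta_{P_1}$ is linear in $v$. By (9), every $Q_k$ vanishes. The flow is $h\dot z=\alpha(H)g(z)$, which is (4) when the spectrum avoids $W$.

**Part (d), reality.** Work on the open set where the spectrum lies to the left of $W$. There $\ell$ is real on the spectrum. Since $T$ and $\Gamma_m$ are real, so are the $S_k$.

Suppose $F_{k-1}$ is real at $y=0$, as $F_1$ is. For $k\ge2$ we have $P_k=0$ at $y=0$, so for small $v$ the solution of (6) for $F_{k-1}+P_k$ is real. Thus $r_k$ is real. The relevant values of $m_\sigma$ are real too, so $F_k$ is real at $y=0$. The same then holds for $F$.

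**Part (d), expansion in $h$.** For small $h$, this open set is all of $\mathbb R^D$. Regard $h\in[-1,1]$ as an extra coordinate that the dynamics leave fixed. Since $H=h\nabla^2E$ has bounded derivatives in $(\theta,h)$, the preceding estimates also cover derivatives in $h$. Therefore
$$Y_h(\theta)=F_n(\theta;h\nabla E(\theta),0)$$
is smooth in $(\theta,h)$, and $Y_0=0$. It differs from $F(\theta;h\nabla E(\theta),0)$ by $O(h^{n+1})$, locally uniformly. Its time-one map $\tilde\Phi$ differs from $\Phi$ by the same order.

Fix $\theta$ and put $t=\lceil n\log h/\log\kappa\rceil$, so that $\kappa^t\le h^n$. Start (1) with $\theta_{-1}=\theta_0$ in the closed unit ball around $\theta$. While the iterates remain in the ball of radius $2$, their steps are $O(h)$. For small $h$ they therefore move a total distance $O(h\log(1/h))<1$ up to time $t+2$.

Brouwer's fixed point theorem, applied to $\theta_0\mapsto\theta-(\theta_t-\theta_0)$, gives a trajectory with $\theta_t=\theta$. Applying (a) at times $t$ and $t+1$, with $\varepsilon=O(h)$, yields
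$$\tilde\Phi(\theta)=\theta_{t+1}+O(h^{n+1}),\qquad\tilde\Phi(\tilde\Phi(\theta))=\theta_{t+2}+O(h^{n+1}).$$
So $\tilde\Phi$ satisfies (5) up to $O(h^{n+1})$ at every $\theta$. The uniqueness in Section 2.2 gives
$$Y_h/h=\sum_{p<n}h^pf_p+O(h^n).$$
Since $n$ is arbitrary, (d) follows. $\square$

### A.5 Multiple steps: Theorem 4.1 and Corollary 4.2

Consider equation (6) with $\theta=\theta_j$ and $v=g(\theta_j)$, but with any complex initial value of norm at most $\varepsilon$. The linear growth bound keeps $\|\zeta\|\le C\varepsilon$ on $[0,1]$. By (16) and tameness, the real derivative of the right side in $\zeta$ is $L+O(\varepsilon)$ there. The variational equation gives $D\Phi=e^L+O(\varepsilon)$ on the complex ball of radius $\varepsilon$ around $\theta_j$.

The matrix $e^L$ is normal. Also $e^\ell=\mu$ outside $W$, and $|e^\ell|\le\kappa$ on $W$. Hence $\|e^L\|\le\varrho_j$. The mean value inequality and Theorem 3.3(a) prove Theorem 4.1.

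For the corollary, note that $|\mu|\le1$ on $[0,2(1+\beta)]$ and that $\mu$ is smooth near both endpoints. Thus $\varrho_j\le1+CA\varepsilon$. Any product of at most $A\varepsilon^{-1}\log(1/\varepsilon)$ factors $\varrho_j+C\varepsilon$ is at most $\varepsilon^{-A'}$, where $A'$ does not depend on the order of expansion.

Choose an integer $N\ge n+A'+1$ and put $c=N/\log(1/\kappa)$, so that $\kappa^{t_0}\le\varepsilon^N$. As long as the earlier errors are at most $\varepsilon$, Theorem 4.1 at order $N$ gives
$$e_j\le2C_NA\,\varepsilon^{N-A'}\log(1/\varepsilon).$$
For small $\varepsilon$ this is at most $\varepsilon^n\le\varepsilon$, so induction continues up to $j=t$. For the last assertion, use Theorem 3.3(b) in place of (a). $\square$

### A.6 The holomorphic obstruction: Theorem 5.1

Translate $\theta^*$ to $0$ and measure time in units of $h$. Suppose that $Az+\frac12M[z,z]+O(\|z\|^3)$ is such a holomorphic field, with $M$ symmetric. Its time-one map is $e^Az+\frac12\Theta[z,z]+O(\|z\|^3)$, where
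$$\Theta[z,z']=\int_0^1e^{(1-\tau)A}M[e^{\tau A}z,e^{\tau A}z']\,d\tau.$$
Complex multilinear maps are determined by their values on real vectors. Agreement to second order therefore forces
$$e^A=I-H,\qquad\Theta=-h\nabla^3E.$$

In particular, $A$ commutes with $H$, and hence with the spectral projections $\Pi$ and $uu^T$. So $Au=\nu u$ and $u^TA=\nu u^T$ for some $\nu$ with $e^\nu=-1$. Since $e^A\Pi=\Pi$,
$$-hq=\Pi\Theta[u,u]=\int_0^1e^{\tau(2\nu-A)}\Pi M[u,u]\,d\tau.$$
Applying $2\nu-A$ to the right side gives $(e^{2\nu-A}-I)\Pi M[u,u]=0$. Hence $Aq=2\nu q$. It follows that
$$u^T\Theta[u,q]=e^\nu\Big(\int_0^1e^{2\nu\tau}d\tau\Big)u^TM[u,q]=0,$$
because $e^{2\nu}=1$ and $\nu\ne0$. On the other hand, the symmetry of $\nabla^3E$ gives
$$u^T\Theta[u,q]=-h\,q^T\nabla^3E[u,u]=-h\|q\|^2\ne0.$$
This is a contradiction.

For a real $C^1$ field, agreement to first order gives $e^A=I-H$ with $A$ real. Then $\nu$ is real, which contradicts $e^\nu=-1$. $\square$

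### A.7 The second-order coefficient

Let $\beta=0$ and let the spectrum avoid $W$, so that $S_2=0$. Put $N=h\nabla^3E(\theta)$. For $F=P_1+P_2$, the right side of (6) has the same Taylor polynomial of degree two as $\alpha(H(\theta+\zeta))(v+g(\theta+\zeta)-g(\theta))$, evaluated at complex $\zeta$. With $\zeta_1=b_\tau(H)v$, the quadratic part of the solution satisfies
$$\zeta_2'=L\zeta_2+\tfrac12\alpha(H)N[\zeta_1,\zeta_1]+D\alpha(H)\big[N[\zeta_1,\cdot]\big]\,e^{\tau L}v.$$
In the eigenbasis, the derivative of a matrix function multiplies each entry by the corresponding divided difference. Variation of constants gives (10).

At $(0,0,0)$ we have $b_\tau=-\tau$, $\alpha=-1$ and $\alpha'=-\frac12$, so $\gamma=\int_0^1\frac12\tau(1-\tau)\,d\tau=\frac1{12}$. At $(0,2,2)$ we have $\ell(2)=\mathrm i\pi$, so
$$\gamma=\int_0^1\Big(-\tfrac18(e^{\mathrm i\pi\tau}-1)^2+\big(\tfrac14+\tfrac{\mathrm i\pi}8\big)(e^{2\mathrm i\pi\tau}-e^{\mathrm i\pi\tau})\Big)d\tau=\tfrac18.$$
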